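\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rd}{rd}

\begin{document}

\title{Sample covariance of rounded variables in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sheppard's formula says that rounding to a unit $w$ adds $w^2/12$ to each
variance and leaves the covariances unchanged. We determine its accuracy in
operator norm for $d$ jointly log-concave variables with a well-conditioned
covariance matrix. The largest possible remainder is of order
$\min(w,\sqrt d\,w^2)$. If each variable separately has a slowly varying
density, the order is $\min(w,\sqrt d\,w^3)$, and no other correction can do
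better: there are two such distributions whose rounded values have exactly the
same law but whose covariance matrices differ by this much. For that class the
minimax error from $n\ge d\log(2d)$ rounded observations is of order
$\sqrt{d/n}+\min(w,\sqrt d\,w^3)$. Thus the remainder can overtake Sheppard's
term at $d\approx w^{-2}$, becomes a first-order effect at $d\approx w^{-4}$,
and grows no further in any dimension.
\end{abstract}

\maketitle

\section{Introduction}

A table of measurements has a finite resolution in every column, and the number
of columns may be very large. Principal components and other multivariate
methods depend on the covariance matrix as an operator. What matters for them
is therefore the combined effect of rounding on all of its entries.

Let $X=(X_1,\dots,X_d)$ have covariance matrix $\Sigma$, and suppose that we
record $Y_i=\rd(X_i)$, where $\rd(x)=w\lfloor x/w+1/2\rfloor$. (Rounding up or
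down amounts to a translation and changes none of the results.) The error
$R=Y-X$ has components $R_i=\rho(X_i)$, where $\rho$ is a sawtooth of period
$w$, mean zero and mean square $w^2/12$. If the errors were uniform and
independent of each other and of $X$, we would have Sheppard's
formula\cite{Sh,Wo} $\Cov(Y)=\Sigma+(w^2/12)I$. Its actual remainder is
\begin{equation}\label{eq:rem}
\mathcal E=\Cov(Y)-\Sigma-\frac{w^2}{12}I=\Gamma+\Gamma^{\rm T}+\Theta,
\qquad
\Gamma_{ij}=\Cov(X_i,R_j),\quad \Theta=\Cov(R)-\frac{w^2}{12}I.
\end{equation}

For one variable the remainder is well understood, through the
Euler--Maclaurin formula\cite{Ke} or the characteristic function.\cite{Tr,Ja}
Our starting point is the analysis of An,\cite{An} who shows that at unit
variance it is of order $w^2$ for the uniform distribution, of order $w^4$ for
the Laplace distribution, and exponentially small for the normal distribution.
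The conclusion drawn there is that the formula is safe for slowly varying
symmetric densities that are wide compared with $w$. Explicit one-dimensional
bounds are given by Chen\cite{Ch} and by Plaue and Gutzeit.\cite{PG} For
several variables, asymptotic whiteness of the errors has been proved with the
dimension fixed.\cite{JWW} High-dimensional results on covariance estimation
from quantized data either assume a normal distribution or add a random dither
before quantizing.\cite{DMR,CNW} Here we ask how large $\mathcal E$ can be, and
how well $\Sigma$ can be recovered by any method, with no dither, no parametric
model and no restriction on $d$.

Some assumption on the joint distribution is needed. Take independent standard
normal $N_i$ and uniform $U_0,\dots,U_d$ on $(-w/2,w/2)$, and put
$X_i=U_0+\rd(N_i+U_i-U_0)$. Since $\E(X_i\mid U_0)=0$, these variables are
uncorrelated with each other and with $U_0$, and each is nearly normal. Yet
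every $R_i$ equals $-U_0$, so the operator norm of the remainder is
$\|\mathcal E\|=(d-1)w^2/12$. We shall assume that the joint density is
log-concave, as are the three distributions considered by An.

Fix $K\ge4$. Let $\mathcal L_d$ be the class of log-concave distributions on
$\R^d$ with $K^{-1}I\preceq\Sigma\preceq KI$. Let
$\mathcal S_d\subset\mathcal L_d$ consist of those whose one-dimensional
marginal densities $f_i$ vary slowly, in the sense that they are absolutely
continuous and
\begin{equation}\label{eq:slow}
\int|f_i'/f_i|^4f_i\le K^2\qquad(i=1,\dots,d).
\end{equation}
Normal and Laplace marginals satisfy this condition, and uniform ones do not.
No smoothness of the joint density is required. For either class $\mathcal C$,
define the \emph{resolution limit}
\begin{equation}
\omega(\mathcal C)=\sup\bigl\{\|\Sigma-\tilde\Sigma\|:\
X,\tilde X\text{ have laws in }\mathcal C,\
Y\text{ and }\tilde Y\text{ have the same law}\bigr\}.
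\end{equation}
This is the uncertainty in $\Sigma$ left by an infinite rounded sample.
Throughout, $c$ and $C$ denote positive constants that depend only on $K$, and
$A\asymp B$ means $cB\le A\le CB$.

\begin{theorem}\label{th:main}
For all $d\ge2$ and $0<w\le1$,
\begin{align}
\sup_{\mathcal L_d}\|\mathcal E\|&\asymp\min(w,\sqrt d\,w^2),\label{eq:L}\\
\omega(\mathcal S_d)\asymp\sup_{\mathcal S_d}\|\mathcal E\|
&\asymp\min(w,\sqrt d\,w^3).\label{eq:S}
\end{align}
Moreover $\omega(\mathcal L_d)\asymp\min(w,\sqrt d\,w^2)$ if $d\le w^{-1}$ or
$d\ge w^{-4}$.
\end{theorem}

For finite samples, let $\epsilon_n$ be the infimum of those $\epsilon$ for
which some function of $n$ independent copies of $Y$ is within $\epsilon$ of
$\Sigma$ in operator norm, with probability at least $0.9$, under every law in
$\mathcal S_d$.

\begin{theorem}\label{th:minimax}
For all $d\ge2$, $0<w\le1$ and $n\ge d\log(2d)$,
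\begin{equation}
\epsilon_n\asymp\sqrt{d/n}+\min(w,\sqrt d\,w^3).
\end{equation}
The sample covariance matrix of the rounded values minus $(w^2/12)I$ attains
this rate.
\end{theorem}

For a single log-concave variable, rounding affects the variance only at order
$w^2$. In high dimensions it destroys information at order $w$, even when every
variable separately obeys Sheppard's formula to order $w^3$. The loss is never
larger than this, although the error vector typically has length of order
$w\sqrt d$. We do not determine $\omega(\mathcal L_d)$ for $w^{-1}<d<w^{-4}$,
where it lies between the orders (\ref{eq:S}) and (\ref{eq:L}).

The upper bounds are proved in Section \ref{sec:theory}. They use the recently
proved Kannan--Lov\'asz--Simonovits (KLS) inequality,\cite{BKL,BK} which
controls a variance by a gradient. It cannot be applied directly, because
$\rho$ has about $1/w$ jumps per standard deviation. Smoothing the jumps loses
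a power, as in the work of Bobkov and G\"otze\cite{BG} on empirical
distribution functions. We avoid this loss by combining the $H^{-1}$ method of
Barthe and Klartag\cite{BaK} with Klartag's needle decomposition.\cite{Kl}
The lower bounds, in Sections \ref{sec:compact} and \ref{sec:normal}, are
explicit constructions. Finite samples are treated in Section \ref{sec:sample}.

\section{Theory}\label{sec:theory}

\subsection{log-concave distributions}

Let $\mu$ be a probability measure on $\R^r$ with density $e^{-V}$, where $V$
is convex, and with covariance matrix $\Sigma$. We call $\mu$ \emph{smooth} if
$V\in C^\infty(\R^r)$. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, using
the Euclidean or Hilbert--Schmidt norm for vector or matrix values. Besides
Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, we
use the following known results.

(a) \emph{The KLS inequality} (Theorem 1.1 of Bizeul, Klartag and
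Lehec,\cite{BKL} who build on a criterion of Song and Zhang). There is a
universal $C$ such that, for locally Lipschitz $h\in L^2(\mu)$,
\begin{equation}\label{eq:kls}
\Var h\le C\|\Sigma\|\,\|\nabla h\|_2^2.
\end{equation}
With Klartag's earlier bound\cite{Kl23} in its place, our upper bounds would
hold up to powers of $\log d$.

(b) \emph{Bochner's formula.}\cite{BaK,CFM} Let $\mu$ be smooth and
$L=\Delta-\nabla V\cdot\nabla$. For $\phi\in C_c^\infty$ and locally
Lipschitz $h$,
\begin{equation}\label{eq:boch}
\E[hL\phi]=-\E[\nabla h\cdot\nabla\phi],\qquad
\|L\phi\|_2^2=\|\nabla^2\phi\|_2^2+\E[\nabla^2V(\nabla\phi,\nabla\phi)].
\end{equation}
The functions $L\phi$ are dense among the mean-zero functions in $L^2(\mu)$.

(c) \emph{Needle decomposition} (Theorems 1.2 and 1.5 of Klartag\cite{Kl}). Let
$\mu$ be smooth and let $F$ be bounded and measurable with $\E F=0$. There are
a $1$-Lipschitz function $u$ and a representation
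$\mu=\int\mu_J\,{\rm d}\nu(J)$ as a mixture of probability measures with the
following properties. For almost every $J$ we have $\int F\,{\rm d}\mu_J=0$,
and $\mu_J$ is either a point mass or has a log-concave density on an interval
of a line along which $u$ is an arclength parameter. (For $r=1$, take $\mu$
itself and $u(x)=x$.)

(d) \emph{Low dimensions.}\cite{LV,KS} A log-concave density on $\R$ with
standard deviation $\sigma$ has maximum between $1/(\sqrt{12}\,\sigma)$ and
$1/\sigma$. A centered log-concave density on $\R^2$ with covariance between
$K^{-1}I$ and $KI$ satisfies
\begin{equation}\label{eq:plane}
p(x,t)\le Ce^{-c(|x|+|t|)},\qquad p(0,t)\ge c\quad\text{for }|t|\le c.
\end{equation}

It suffices to prove the bounds on $\Gamma$ and $\Theta$ for $X+\tau N$, where
$N$ is an independent standard normal vector and $0<\tau\le1$. Indeed, this
convolution preserves both classes with $K+1$ in place of $K$, since by
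Jensen's inequality it does not increase the integrals (\ref{eq:slow}). Also
$\Gamma$ and $\Theta$ converge as $\tau\to0$, since $X$ almost surely avoids
the jumps of $\rho$. In this section we therefore assume that $X$ is smooth
with $0\preceq\nabla^2V\preceq\tau^{-2}I$. Together with the exponential decay
of the density, this justifies the differentiations under the integral sign
below.

\subsection{covariance of the rounding errors}

The first step is an integration by parts in one coordinate, at a cost that
involves neither the dimension nor the derivatives of $V$. The constants in the
next two statements are universal.

\begin{lemma}\label{le:trace}
Let $X$ be smooth and log-concave in $\R^r$, with $\Var X_1=\sigma_1^2$. If
$g\in C^1(\R)$, $|g|\le1$ and $\psi\in C_c^1(\R^r)$, then
\begin{equation}
\bigl|\E[\psi(X)g'(X_1)]\bigr|
\le\frac C{\sigma_1}\Bigl(\|\psi\|_2+\|\Sigma\|^{1/2}\|\nabla\psi\|_2\Bigr).
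\end{equation}
\end{lemma}

\begin{proof}
First let $q$ be a log-concave probability density on $\R$ with maximum
$M=q(t_0)$. Let $Q(t)$ be the mass beyond $t$, on the side away from $t_0$. For
$t>t_0$ and $s>0$, log-concavity gives $Mq(t+s)\le q(t)q(t_0+s)$. Integrating
in $s$, and arguing likewise for $t<t_0$, we find
\begin{equation}\label{eq:tail}
MQ(t)\le q(t).
\end{equation}
Let $h\in C_c^1(\R)$, and let $g$ be locally Lipschitz with $|g|\le1$. On any
interval $A$ containing $t_0$, integration by parts gives
$|\int_Ahg'|\le2|h(t_0)|+2\int_A|h'|$. We integrate this over the level sets
$A=\{q>s\}$, $0<s<M$, and use $|h(t_0)|\le\int|h|q+\int|h'|Q$ with
(\ref{eq:tail}). The result is
\begin{equation}\label{eq:line}
\Bigl|\int hg'q\Bigr|\le2M\int|h|q+4\int|h'|q.
\end{equation}

Now let $b_0$ be the median and $b_1$ the upper quartile of $X_1$. By (d),
$\gamma=b_1-b_0\ge\sigma_1/4$. The function $g'$ is the sum of the derivatives
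of $g(\min(t,b_0))$ and $g(\max(t,b_0))$. By reflection it is enough to treat
the first, so we assume that $g$ is locally Lipschitz with $g'=0$ on
$(b_0,\infty)$.

Apply (c) to $F=\mathbf 1_{\{x_1>b_1\}}-1/4$. Almost every needle gives mass
$1/4$ to $\{x_1>b_1\}$, so it is neither a point nor orthogonal to the first
axis. Parametrize its line by $t=x_1$. Let $\Lambda$ be the speed of this
parametrization, $q$ the density of $t$ under $\mu_J$, and $h$ the restriction
of $\psi$, so that $|h'|\le\Lambda|\nabla\psi|$.

Put $\lambda=\sup_{t\le b_0}q(t)$. If $\lambda=0$, the needle contributes
nothing. Otherwise let $\tilde q=\min(q,\lambda)$ and $z=\int\tilde q$. The
function $\tilde q$ is log-concave and equals $q$ on $(-\infty,b_0]$. By
(\ref{eq:tail}) we have $q(b_1)\ge M/4\ge\lambda/4$. Hence
$\tilde q\ge\lambda/4$ on $[b_0,b_1]$, and the probability density $\tilde q/z$
is at most $4/\gamma$. It follows from (d) that
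\begin{equation}
\Var_{\mu_J}u=\Lambda^2\Var(q)\ge\Lambda^2z\Var(\tilde q/z)
\ge\Lambda^2z\gamma^2/192.
\end{equation}
Applying (\ref{eq:line}) to $\tilde q/z$, and then the Cauchy--Schwarz
inequality, we obtain
\begin{equation}
\Bigl|\int\psi g'\,{\rm d}\mu_J\Bigr|
\le\frac8\gamma\int|\psi|\,{\rm d}\mu_J
+4\Lambda\sqrt z\,\|\nabla\psi\|_{L^2(\mu_J)}
\le\frac8\gamma\int|\psi|\,{\rm d}\mu_J
+\frac{56}\gamma(\Var_{\mu_J}u)^{1/2}\|\nabla\psi\|_{L^2(\mu_J)}.
\end{equation}
Integrating over $J$ proves the lemma, because
$\int\Var_{\mu_J}u\,{\rm d}\nu\le\Var u\le C\|\Sigma\|$ by (\ref{eq:kls}).
\end{proof}

\begin{proposition}\label{pr:sum}
Let $X$ be smooth and log-concave in $\R^r$, with $\Var X_i\ge\sigma^2$ for all
$i$. Let $S=\sum_ia_ig_i(X_i)$, where the $g_i$ are measurable, $|g_i|\le1$ and
$\sum_ia_i^2=1$. Then, for all $\phi\in C_c^\infty(\R^r)$,
\begin{equation}\label{eq:dual}
|\E[SL\phi]|\le\frac C\sigma
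\Bigl(\|\nabla\phi\|_2+\|\Sigma\|^{1/2}\|\nabla^2\phi\|_2\Bigr),
\end{equation}
and consequently $\Var S\le C\|\Sigma\|/\sigma^2$.
\end{proposition}

\begin{proof}
By mollification and bounded convergence we may take the $g_i$ smooth. Then
$\E[SL\phi]=-\sum_ia_i\E[g_i'(X_i)\partial_i\phi]$. Lemma \ref{le:trace} with
$\psi=\partial_i\phi$ and the Cauchy--Schwarz inequality give (\ref{eq:dual}).
By (\ref{eq:boch}) and (\ref{eq:kls}), $\|\nabla^2\phi\|_2\le\|L\phi\|_2$ and
$\|\nabla\phi\|_2^2=-\Cov(\phi,L\phi)
\le C\|\Sigma\|^{1/2}\|\nabla\phi\|_2\|L\phi\|_2$. Thus
$|\E[SL\phi]|\le C\sigma^{-1}\|\Sigma\|^{1/2}\|L\phi\|_2$, and we let $L\phi$
tend to $S-\E S$.
\end{proof}

Taking $g_i=\rho/w$, we conclude that on $\mathcal L_d$, in every dimension,
\begin{equation}\label{eq:free}
\|\Cov(R)\|\le Cw^2,\qquad\|\Theta\|\le Cw^2,\qquad
\|\Gamma\|\le\|\Sigma\|^{1/2}\|\Cov(R)\|^{1/2}\le Cw.
\end{equation}

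\subsection{correlation of an error with the true values}

We next bound the Euclidean length of each column of $\Gamma$, and it is enough
to consider the first. We center $X$, which only translates $\rho$. If
$\varrho$ is any bounded function of period $w$ and mean zero, its mean-zero
periodic primitive is bounded by $w\sup|\varrho|$. Therefore
\begin{equation}\label{eq:parts}
\Bigl|\int\varrho\,m\Bigr|\le w^k\sup|\varrho|\int|m^{(k)}|\qquad(k=1,2)
\end{equation}
for every integrable $m\in C^k$ whose derivatives of order less than $k$ vanish
at infinity.

Write $f$ for the density of $X_1$, $\E_x$ for expectation given $X_1=x$, and
$D=D(x)=1+|\log f(x)|$. For every unit vector $\theta$ orthogonal to the first
axis, the density $p$ of $(X_1,\theta\cdot X)$ obeys (\ref{eq:plane}). In
particular $f\le Ce^{-c|x|}$, so that
\begin{equation}\label{eq:D}
|x|\le CD,\qquad\int D^4f^{1/3}\le C.
\end{equation}
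If $C_1$ is large enough, the part of $\int t^2p(x,t)\,{\rm d}t$ with
$|t|>C_1D$ is at most $f(x)$. Together with $|x|\le CD$, this gives
\begin{equation}\label{eq:cond}
\E_x(\theta\cdot X)^2\le CD^2\qquad\text{for every unit vector }\theta\in\R^d.
\end{equation}

Fix such a $\theta$. The function $\alpha(t)=\log(1+e^t)$ is log-concave and
satisfies $\alpha(t)-\alpha(-t)=t$ and $e^{-|t|}/2\le\alpha(t)\le1+|t|$. Define
\begin{equation}
m_\pm(x)=f(x)\,\E_x\alpha(\pm\theta\cdot X),\qquad\text{so that}\qquad
\Cov(\theta\cdot X,R_1)=\int\rho\,(m_+-m_-).
\end{equation}
Both $m_\pm$ are log-concave by Pr\'ekopa's theorem. By (\ref{eq:cond}) and
Jensen's inequality, each $m\in\{m_+,m_-,f\}$ satisfies
\begin{equation}\label{eq:m}
e^{-CD}\le m\le CDf\le C.
\end{equation}
Hence $\int|m'|=2\max m\le C$, and (\ref{eq:parts}) gives
$|\Cov(\theta\cdot X,R_1)|\le Cw^2$. Every column of $\Gamma$ thus has length
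at most $Cw^2$, and $\|\Gamma\|\le C\sqrt d\,w^2$. With (\ref{eq:rem}) and
(\ref{eq:free}), this proves the upper bound in (\ref{eq:L}).

For the rest of this section suppose that (\ref{eq:slow}) holds. It bounds the
derivative of $f^{1/4}$ in $L^4(\R)$, so H\"older's inequality gives
$|f^{1/4}(y)-f^{1/4}(x)|\le C|y-x|^{3/4}$. For $c$ small enough it follows that
\begin{equation}\label{eq:flat}
f(x)/2\le f(y)\le2f(x)\qquad\text{whenever }|y-x|\le\delta(x)=cf(x)^{1/3}.
\end{equation}
By (\ref{eq:m}), the concave function $\log m$ is bounded in absolute value by
$CD(x)$ on this interval. Its slope at the midpoint therefore satisfies
\begin{equation}\label{eq:slope}
|(\log m)'|\le CDf^{-1/3}.
\end{equation}
Thus $m'$ vanishes at infinity, and $m''\le(m')^2/m\le CD^3f^{1/3}$. By
(\ref{eq:D}), $\int|m''|=2\int(m'')_+\le C$. We now apply (\ref{eq:parts}) with
$k=2$ to $\rho$ and to $\rho^2-w^2/12$. This gives
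$|\Cov(\theta\cdot X,R_1)|\le Cw^3$, $|\E R_1|\le Cw^3$ and
$|\E R_1^2-w^2/12|\le Cw^4$. Hence
\begin{equation}\label{eq:gam3}
\|\Gamma\|\le C\sqrt d\,w^3,\qquad|\Theta_{ii}|\le Cw^4.
\end{equation}
Differentiating $\E_x(\theta\cdot X)=(m_+-m_-)/f$ and using (\ref{eq:m}) and
(\ref{eq:slope}) for every $\theta$, we also obtain
\begin{equation}\label{eq:drift}
\Bigl|\frac{\rm d}{{\rm d}x}\E_xX\Bigr|\le CD^2f^{-1/3}.
\end{equation}

\subsection{correlation of an error with the other errors}

When $d<w^{-2}$, the bound on $\Theta$ in (\ref{eq:free}) is too weak for
(\ref{eq:S}). We shall show that each column of $\Theta$ has length at most
$Cw^3$. Let $S=\sum_{j\ge2}a_jR_j/w$ with $\sum_ja_j^2=1$, and put
$h(x)=\E_xS$. To estimate $h'$ we apply Proposition \ref{pr:sum} to the
conditional law $\mu_x$ of $X'=(X_2,\dots,X_d)$ given $X_1=x$, which is smooth
and log-concave.

The covariance matrix of $\mu_x$ has norm at most $CD^2$ by (\ref{eq:cond}). To
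bound its diagonal from below, let $p$ be the density of $(X_1,X_j)$. Put
$\lambda=\delta(x)/(C_2D)$, with $C_2$ so large that $\lambda\le1$ and
$\lambda|x|\le\delta(x)$. For $|s|\le c$ and any $t$, log-concavity and
(\ref{eq:plane}) give
\begin{equation}
p\bigl((1-\lambda)x,(1-\lambda)t+\lambda s\bigr)
\ge p(x,t)^{1-\lambda}p(0,s)^\lambda\ge c\,p(x,t).
\end{equation}
Integrating in $s$ and using (\ref{eq:flat}), we find
$2f(x)\ge f((1-\lambda)x)\ge c\lambda\,p(x,t)$. The conditional density of
$X_j$ is therefore at most $C/\lambda$, and by (d),
\begin{equation}\label{eq:width}
(\Var_{\mu_x}X_j)^{1/2}\ge cf^{1/3}/D.
\end{equation}

In the next calculation $\nabla$, $L$ and $\|\cdot\|_2$ refer to $\mu_x$. Put
$W=-\log f$ and $\xi=\partial_1V-\E_x\partial_1V$. Differentiation under the
integral gives
\begin{equation}
h'=-\E_x[S\xi],\qquad\frac{\rm d}{{\rm d}x}\E_xX'=-\E_x[X'\xi],\qquad
W''=\E_x\partial_1^2V-\|\xi\|_2^2.
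\end{equation}
Choose $\phi_k\in C_c^\infty(\R^{d-1})$ with $L\phi_k\to\xi$ in $L^2(\mu_x)$.
Following an idea of Ball, Barthe and Naor,\cite{BBN} we evaluate the full
Hessian of $V$ on the vector $(1,\nabla\phi_k)$. By convexity and
(\ref{eq:boch}),
\begin{equation}
0\le\E_x\bigl[\partial_1^2V+2\nabla\xi\cdot\nabla\phi_k
+\nabla^2V(\nabla\phi_k,\nabla\phi_k)\bigr]
=W''+\|L\phi_k-\xi\|_2^2-\|\nabla^2\phi_k\|_2^2.
\end{equation}
Hence $\limsup\|\nabla^2\phi_k\|_2\le\sqrt{W''}$. Also
$\E_x\nabla\phi_k=-\E_x[X'L\phi_k]$ converges to the derivative of $\E_xX'$,
which is bounded in (\ref{eq:drift}). Applying (\ref{eq:kls}) to each component
of $\nabla\phi_k$, we get
$\limsup\|\nabla\phi_k\|_2\le CD^2f^{-1/3}+CD\sqrt{W''}$. Now (\ref{eq:dual})
and (\ref{eq:width}) yield
\begin{equation}
|h'|\le CD^3f^{-2/3}+CD^2f^{-1/3}\sqrt{W''}.
\end{equation}
Since $\int fW''=\int(f')^2/f\le C$, equation (\ref{eq:D}) shows that
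\begin{equation}
\int f|h'|\le C\int D^3f^{1/3}
+C\Bigl(\int D^4f^{1/3}\Bigr)^{1/2}\Bigl(\int fW''\Bigr)^{1/2}\le C.
\end{equation}
Moreover $\int|f'|\,|h-\E S|\le(\int(f')^2/f)^{1/2}(\Var S)^{1/2}\le C$ by
(\ref{eq:free}). So the total variation of $f\cdot(h-\E S)$ is at most $C$, and
(\ref{eq:parts}) gives
\begin{equation}
\Bigl|\sum_{j\ge2}a_j\Theta_{1j}\Bigr|
=w\Bigl|\int\rho\,f\cdot(h-\E S)\Bigr|\le Cw^3.
\end{equation}
The unit vector $a$ was arbitrary, and the diagonal is bounded in
(\ref{eq:gam3}). Hence $\|\Theta\|\le C\sqrt d\,w^3$. Together with
(\ref{eq:free}) and (\ref{eq:gam3}), this proves that
$\|\mathcal E\|\le C\min(w,\sqrt d\,w^3)$ on $\mathcal S_d$.

Finally, if $Y$ and $\tilde Y$ have the same law, then
$\Sigma-\tilde\Sigma=\tilde{\mathcal E}-\mathcal E$. For either class we
therefore have
\begin{equation}\label{eq:om}
\omega(\mathcal C)\le2\sup_{\mathcal C}\|\mathcal E\|,
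\end{equation}
and all the upper bounds of Theorem \ref{th:main} are proved.

\section{Uniform distribution on a parallelepiped}\label{sec:compact}

An\cite{An} describes the remainder for a uniform variable as interference
between the ends of its support and the rounding grid. A weak common factor
makes these effects add up over the coordinates.

Put $N=\lceil1/w\rceil$, $b=(N+1/4)w$ and $b'=(N+1/2)w$, so that
$1\le b<b'<5/2$. Let $U_1,\dots,U_{d-1}$ be uniform on $[-b,b]$ and $Z$ uniform
on $[-b',b']$, all independent. Define
\begin{equation}
X_i=U_i+\eta Z\quad(i<d),\qquad X_d=Z,\qquad
\eta=\tfrac1{10}\min(w,d^{-1/2}).
\end{equation}
Then $X$ is uniform on a centrally symmetric parallelepiped. The linear map
$(U,Z)\mapsto X$ has singular values in $[0.9,1.1]$, and the variances of $U_i$
and $Z$ lie in $[1/3,25/12]$. Hence the law of $X$ is in $\mathcal L_d$.

The function $s\mapsto\E\rd(U_i+s)$ vanishes at $0$. For $|s|<w/4$ its
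derivative is $[\rd(b+s)-\rd(-b+s)]/(2b)=1-w/(4b)$. Since $|\eta Z|<w/4$, we
have $\E(Y_i\mid Z)=[1-w/(4b)]\eta Z$ for $i<d$. The support of $Z$ is a union
of whole rounding cells, so $\E(Z\mid Y_d)=Y_d$ and
$\E[Y_dZ]=\E Y_d^2\le\E Z^2$. Consequently
\begin{equation}
\mathcal E_{id}=\Bigl(1-\frac w{4b}\Bigr)\eta\,\E[Y_dZ]-\eta\,\E Z^2
\le-\frac{\eta w}{4b}\E Z^2\le-\frac{\eta w}{30}\qquad(i<d).
\end{equation}
Thus $\|\mathcal E\|\ge\sqrt{d-1}\,\eta w/30\ge c\min(w,\sqrt d\,w^2)$, which
completes the proof of (\ref{eq:L}).

\section{Distributions with identical rounded values}\label{sec:normal}

We now let the last variable depend on the positions of the others
\emph{within} their rounding cells. Rounding erases the sign of this
dependence. The dependence oscillates rapidly, but it is spread so thinly over
the coordinates that the joint density remains log-concave.

Let $X_1,\dots,X_{d-1}$ be independent with a common density proportional to
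$e^{-v}$, where $v$ is convex, $C^1$ and piecewise $C^2$, and the variance lies
in $[0.36,1]$. Select finitely many rounding cells, of total probability $P$,
on which
\begin{equation}
v''\ge\kappa>0,\qquad|v'|\le4/w.
\end{equation}
On a selected cell let $G$ be the conditional distribution function of $X_1$
given that cell. Then $e^{-4}/w\le G'\le e^4/w$ and
$|G''|=|v'|G'\le4e^4/w^2$. Put $g=-\sin^3(2\pi G)$ on each selected cell and
$g=0$ elsewhere. This function is $C^2$, and $|g''|\le C_3/w^2$ with a
universal $C_3$.

Given any cell, $g(X_1)$ is symmetrically distributed, because on a selected
cell $G(X_1)$ is uniform on $[0,1]$. In particular $\E g(X_1)=0$, and also
$\E g(X_1)^2\le P$. Given a selected cell, the mean of $X_1g(X_1)$ is
\begin{equation}
\int_0^{1/2}\bigl[G^{-1}(s+\tfrac12)-G^{-1}(s)\bigr]\sin^3(2\pi s)\,{\rm d}s
\ge cw.
\end{equation}
Hence $\Cov(X_1,g(X_1))\ge cPw$.

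Let $Z$ be independent of these variables with the Laplace density
$e^{-|z|}/2$. Define two vectors $X^\pm=(X_1,\dots,X_{d-1},X_d^\pm)$ by
\begin{equation}\label{eq:pair}
X_d^\pm=Z\pm\eta\sum_{i<d}g(X_i),\qquad
\eta=\min\Bigl(\frac{\kappa w^2}{C_3},\frac1{10\sqrt{dP}}\Bigr).
\end{equation}
We verify four properties.

\emph{Both vectors are log-concave.} Up to an additive constant, the negative
logarithm of the density of $X^\pm$ is
\begin{equation}
\sum_{i<d}v(x_i)+\Bigl|x_d\mp\eta\sum_{i<d}g(x_i)\Bigr|
=\max\Bigl\{x_d+\sum_{i<d}(v\mp\eta g)(x_i),\
-x_d+\sum_{i<d}(v\pm\eta g)(x_i)\Bigr\}.
\end{equation}
Since $\eta|g''|\le\kappa$, both $v+\eta g$ and $v-\eta g$ are convex, and so
is this maximum.

\emph{Both laws belong to $\mathcal L_d$.} A linear combination of
$X_1,\dots,X_{d-1},Z$ with a unit coefficient vector has standard deviation in
$[0.6,\sqrt2]$. The added term in (\ref{eq:pair}) has standard deviation at
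most $0.1$. Hence $I/4\preceq\Sigma^\pm\preceq4I$.

\emph{The rounded vectors have the same law.} Given $Y_1,\dots,Y_{d-1}$, the
variables $g(X_i)$ are independent and symmetric. So $X_d^+$ and $X_d^-$ have
the same conditional law.

\emph{The covariance matrices differ.} For $i<d$ we have
$\Sigma^\pm_{id}=\pm\eta\Cov(X_1,g(X_1))$. Therefore
\begin{equation}\label{eq:gap}
\|\Sigma^+-\Sigma^-\|\ge c\sqrt d\,\eta Pw
\ge c\min\bigl(\sqrt P\,w,\ \sqrt d\,\kappa Pw^3\bigr).
\end{equation}

First take the standard normal distribution, $v=x^2/2$, and select all the
cells inside $[-2,2]$. They cover $[-1,1]$, so $P\ge1/2$, and $\kappa=1$. The
first $d-1$ marginals are exactly normal. The last is a mixture of translated
Laplace densities, so it has $|f_d'|\le f_d$. Both laws are therefore in
$\mathcal S_d$, and (\ref{eq:gap}) gives
\begin{equation}
\omega(\mathcal L_d)\ge\omega(\mathcal S_d)\ge c\min(w,\sqrt d\,w^3).
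\end{equation}
With (\ref{eq:om}) this proves (\ref{eq:S}), and also the statement about
$\omega(\mathcal L_d)$ for $d\ge w^{-4}$. Note that $X^+$ and $X^-$ have the
same one-dimensional marginals, so exact knowledge of those would not remove
the ambiguity.

Next take $v=x^2/2+(x_+/w)^2/2$, where $x_+=\max(x,0)$. This density consists
of two half-normal pieces with scales $1$ and $s=(1+w^{-2})^{-1/2}$. Its
variance is $(1-2/\pi)(1-s)^2+s$, which lies in $[0.36,1]$. Select the single
cell $[w/2,3w/2)$. Then $\kappa=w^{-2}$ and $P\asymp w$, and (\ref{eq:gap})
gives $\omega(\mathcal L_d)\ge c\min(w^{3/2},\sqrt d\,w^2)$. For $d\le w^{-1}$
the minimum is $\sqrt d\,w^2$. This completes the proof of Theorem
\ref{th:main}.

\section{Finite samples}\label{sec:sample}

It remains to prove Theorem \ref{th:minimax}. Let $Y^1,\dots,Y^n$ be the
rounded observations, with average $\bar Y$, and put
\begin{equation}
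\hat\Sigma=\frac1n\sum_{k=1}^n(Y^k-\bar Y)(Y^k-\bar Y)^{\rm T}-\frac{w^2}{12}I.
\end{equation}
Consider the vector $U=(X-\E X,(R-\E R)/w)$ in $\R^{2d}$, for which
$\|\Cov(U)\|\le C$ by (\ref{eq:free}). Let
$A=n^{-1}\sum_kU^k(U^k)^{\rm T}-\Cov(U)$, and let $A_0$ be its upper left
$d\times d$ block. Then
\begin{equation}\label{eq:split}
\|\hat\Sigma-\Sigma\|\le\|A_0\|+3w\|A\|+|\bar Y-\E Y|^2+\|\mathcal E\|.
\end{equation}

Put $\chi=|X-\E X|-\E|X-\E X|$. Applying (\ref{eq:kls}) to $\chi$ and to
$\chi^2$ gives $\E\chi^4\le C$. Since $|U|^2\le Cd+2\chi^2$, we have for every
unit vector $\theta$
\begin{equation}
\E[|U|^2(\theta\cdot U)^2]\le Cd+2\E[\chi^2|U|^2]\le Cd,\qquad
\E\max_k|U^k|^4\le C(d^2+n).
\end{equation}
For independent centered symmetric $r\times r$ matrices $B_k$, one
has\cite{Tro}
\begin{equation}
\E\Bigl\|\sum_kB_k\Bigr\|
\le C\Bigl(\log(2r)\Bigl\|\sum_k\E B_k^2\Bigr\|\Bigr)^{1/2}
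+C\log(2r)\bigl(\E\max_k\|B_k\|^2\bigr)^{1/2}.
\end{equation}
For $n\ge d\log(2d)$ it follows that $\E\|A\|\le C\sqrt{d\log(2d)/n}$. If
$d\le w^{-4}$, then $w^2\log(2d)\le C$ and $w\,\E\|A\|\le C\sqrt{d/n}$. If
$d>w^{-4}$, then $w\,\E\|A\|\le Cw=C\min(w,\sqrt d\,w^3)$.

By the theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann\cite{ALPT} for
log-concave samples of size $n\ge d$, we have $\|A_0\|\le C\sqrt{d/n}$ with
probability at least $1-2e^{-c\sqrt d}$. For the bounded range of $d$ in which
this probability is below $0.95$, we use $\|A_0\|\le\|A\|$ instead. Finally
$\E|\bar Y-\E Y|^2\le Cd/n$. Markov's inequality, (\ref{eq:S}) and
(\ref{eq:split}) now give the upper bound of Theorem \ref{th:minimax}.

For the lower bound, an estimator has the same distribution under two laws
whose rounded laws coincide. Hence $\epsilon_n\ge\omega(\mathcal S_d)/2$. The
bound $\epsilon_n\ge c\sqrt{d/n}$ holds even without rounding, by the following
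standard argument. Choose $4^d$ unit vectors $\theta$ whose projections
$\theta\theta^{\rm T}$ are $c$-separated in operator norm. The centered normal
laws with covariance $I+\sqrt{d/n}\,\theta\theta^{\rm T}$ belong to
$\mathcal S_d$. For $n$ observations each has Kullback--Leibler divergence at
most $d/4$ from the standard normal law. By Fano's inequality, no procedure
identifies $\theta$ with probability $0.9$ under all of them. This proves
Theorem \ref{th:minimax}.

In summary, for log-concave data with slowly varying marginals, subtracting
$w^2/12$ from the diagonal attains the optimal rate in every dimension. The
error that remains is guaranteed to be small compared with the correction
itself exactly when $dw^2\ll1$.

\end{document}
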